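# CENSORING-INDUCED ROUGHNESS: THE LIMITS OF THE $K\times M$ GEOMETRY UNDER MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Survival heads with $K$ intervals and $M$ effect modes attain the minimax rate $\rho_n=n^{-2r/(2r+1)}+(d/n)^{2s/(2s+1)}$ when the log-hazard is exactly linear in a $d$-dimensional representation, with baseline smoothness $r\le1$ and effect smoothness $s\ge r$. We determine how far this result extends when linearity fails by a residual that is bounded by $\varepsilon\le 1$ and $\varepsilon$-Lipschitz in time. We assume bounded log-hazards, an isotropic representation, and follow-up probability bounded away from zero. Censoring may otherwise depend on the covariates arbitrarily. The minimax regret against bounded time-varying linear predictors is then of order $\rho_n+(\varepsilon d/n)^{2/3}$. The $K\times M$ family can be polynomially slower. For large $n$, $\log n\le d\le n/\log^4n$ and $\varepsilon\ge\sqrt{d/n}$, we construct a population of exponential lifetimes on which, with high probability, every bounded maximum-likelihood fit in the family with at most $n$ parameters has regret at least of order $\varepsilon\sqrt{d/n}$. For fixed $\varepsilon>0$ and $r,s\ge1/2$, one model with $M=K$ matches this bound, so joint selection loses its worst-case rate advantage. We attain the optimal rate using principal components of the at-risk process.

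## 1 INTRODUCTION

A survival head turns a representation $Z\in\mathbb R^d$ into a hazard curve. Anonymous (2026) indexes such heads by the number $K$ of intervals and the number $M$ of cosine modes available to each covariate effect. That paper bounds the excess risk by $K^{-2r}+M^{-2s}+(K+Md)/n$ and shows that joint selection of $(K,M)$ is minimax optimal. Its rates assume a log-hazard exactly linear in $Z$. Without linearity, it notes that its risk decomposition applies relative to the best linear predictor. This leaves a question open: does that predictor inherit the smoothness of the hazard, and how fast can it be learned if it does not?

The obstacle is censoring. At each time, the best linear predictor is fitted to the subjects still at risk. When the model is correct, their composition does not affect the answer. When it is slightly wrong, the coefficients move each time a group leaves the study. In high dimension, different groups can move them in orthogonal directions. The resulting path can be as rough as Brownian motion over a range of scales, although every subject has a constant hazard.

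We find the exact order of the resulting cost. Under the conditions of Section 2.1, a residual of size $\varepsilon$ gives minimax regret

$$\underbrace{n^{-2r/(2r+1)}}_{\text{baseline}}+\underbrace{(d/n)^{2s/(2s+1)}}_{\text{effects}}+\underbrace{(\varepsilon d/n)^{2/3}}_{\text{changing risk set}}.$$

For fixed $\varepsilon>0$, no method benefits in the worst case from effect smoothness beyond $s=1$. The $K\times M$ family stops benefiting at $s=1/2$, up to logarithmic factors when $d<\log n$. The missing half derivative can be recovered because the data record when each subject leaves and what representation that subject had.

Our contributions are threefold:

- We determine the minimax regret for all $r,s>0$, $d\le n$ and $\varepsilon\in[0,1]$, without logarithmic gaps.
- We prove a lower bound that holds on one population simultaneously over the whole $K\times M$ triangle, so no rule for selecting among its fits avoids it.
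- We introduce a risk-set basis whose $O(Nd)$ functions achieve squared approximation error $O(N^{-2}+d/n)$ on the hard populations. Every shared temporal basis of size $M\le d/3$ can be forced to have error at least of order $M^{-1}$ at fixed $\varepsilon$.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Regret under an imperfect representation

Let $X$ be the covariates, $Z$ a fixed function of $X$, and $\tilde Z=(1,Z^\top)^\top$. The event and censoring times satisfy $T\perp C\mid X$. We observe $n\ge2$ independent copies of $(Y,\Delta,Z)$, where $Y=\min(T,C,1)$ and $\Delta=\mathbf 1\{T\le C,T\le1\}$. Throughout, $1\le d\le n$.

Fix $H,R,r,s>0$ and $g_0\in(0,1)$. Put

$$\Theta=\{\theta\in\mathbb R^{d+1}:|\theta^\top\tilde Z|\le H\text{ a.s.}\}.$$

For a function $g$ on $[0,1]$ with cosine coefficients $g_k$, let $\|g\|_s^2=\sum_{k\ge0}(1+k)^{2s}\|g_k\|^2$. For $\varepsilon\in[0,1]$, the class $\mathcal P_\varepsilon$ consists of the laws satisfying:

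1. $\mathbb EZ=0$, $\mathbb EZZ^\top=I_d$ and $\Pr(C\ge1\mid X)\ge g_0$.
2. The hazard obeys $\log\lambda_0(t\mid X)=a_0(t)+b_0(t)^\top Z+u(t,X)$.
3. $\|a_0\|_r\le R$, $\|b_0\|_s\le R$, and $(a_0(t),b_0(t))\in\Theta$ for all $t$.
4. $|u|\le\varepsilon$ and $|u(t,X)-u(t',X)|\le\varepsilon|t-t'|$.

Unless stated otherwise, implicit constants depend only on $H,R,r,s,g_0$.

A log-hazard predictor $\eta(t,z)$ has right-censored log-loss

$$\mathcal R(\eta)=\mathbb E\Big[\int_0^Ye^{\eta(t,Z)}dt-\Delta\eta(Y,Z)\Big].$$

Let $\mathcal F_\infty$ contain all predictors $\theta(t)^\top\tilde z$ with $\theta:[0,1]\to\Theta$ measurable. We study the regret

$$\operatorname{Reg}(\eta)=\mathcal R(\eta)-\inf_{\mathcal F_\infty}\mathcal R .$$

It removes the representation error common to all these heads. At $\varepsilon=0$ it is the usual excess risk.

In the class $\mathcal F_{K,M}\subset\mathcal F_\infty$, the baseline is constant on each of $K$ equal cells. Each effect is a step function on those cells, spanned by the first $M$ discrete cosine (DCT-II) vectors. We write $\widehat\eta_{K,M}$ for any minimiser of the empirical loss $\widehat{\mathcal R}$ over $\mathcal F_{K,M}$. This is the bounded-sieve estimator of Anonymous (2026). Like that estimator, ours are given $\Theta$.

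### 2.2 Misspecification and temporal smoothness

Estimation of smooth time-varying effects goes back to Zucker & Karr (1990) and Murphy & Sen (1991). Comte et al. (2011) obtain adaptive minimax rates for smooth conditional intensities. The closest result is Corollary 5 of Anonymous (2026), which corresponds to $\varepsilon=0$, $r\le1$ and $s\ge r$.

It is classical that the target of a misspecified Cox model depends on censoring (Struthers & Kalbfleisch, 1986; Xu & O'Quigley, 2000), and that dependent censoring can change an observed hazard (Tsiatis, 1975). Recent work studies least-false coefficients under contaminated follow-up (Akhmedov, 2026), selection caused by omitted covariates (Bifenzi & Jacqmin-Gadda, 2026), and inputs that reveal administrative censoring times (Xu et al., 2026). We know of no earlier minimax regret rate for time-varying effects under misspecification.

For scalar functions of bounded variation, linear smoothers have rate $n^{-1/2}$ and nonlinear methods attain $n^{-2/3}$ (Mammen & van de Geer, 1997; Donoho & Johnstone, 1998). Our exponents have the same origin. The dimension requires a further argument, because our target can have Euclidean total variation $V\asymp\varepsilon\sqrt d$. A bound of the form $(Vd/n)^{2/3}$ would therefore lose a factor $d^{1/3}$.

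## 3 THE RISK-SET BASIS

Let $\mathbb H=L_2([0,1];\mathbb R^{d+1})$. Define the at-risk process and the event moment by

$$\Psi(t)=\mathbf 1\{Y>t\}\tilde Z,\qquad m(t)=\mathbb E[\lambda_0(t\mid X)\Psi(t)].$$

For $\eta=\theta(t)^\top\tilde z$, we have $\mathcal R(\eta)=\int_0^1L_t(\theta(t))dt$, where

$$L_t(\theta)=\mathbb E\big[\mathbf 1\{Y>t\}e^{\theta^\top\tilde Z}\big]-m(t)^\top\theta .$$

The first term can be estimated at each $t$ without smoothing. Given an estimate $\widehat m$, and writing $P_n$ for the sample average, we therefore predict with

$$\widehat\eta(t,z)=\widehat\theta(t)^\top\tilde z,\qquad 
\widehat\theta(t)\in\arg\min_{\theta\in\Theta}\Big\{P_n\big[\mathbf 1\{Y>t\}e^{\theta^\top\tilde Z}\big]-\widehat m(t)^\top\theta\Big\}.\tag{1}$$

The curve $m$ is an unknown weighted average of observable curves. This suggests a basis for estimating it. Split the sample into halves, with averages $P'$ and $P''$. Let $\Pi_N$ average over $N$ equal cells, and set

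$$\Psi^\perp=\Psi-\Pi_N\Psi,\qquad\widehat\Sigma=P'[\Psi^\perp\otimes\Psi^\perp].$$

Let $\mathcal V_N\subset\mathbb H$ be spanned by the vector-valued step functions on these cells and the leading $N(d+1)$ eigenfunctions of $\widehat\Sigma$. Its dimension is at most $2N(d+1)$.

**Proposition 1** (Risk-set approximation). *Assign to each subject $i$ in the first half any function $w_i(t)$ that is constant on each cell and satisfies $|w_i|\le1$. Then*

$$\operatorname{dist}^2\big(P'[w\Psi],\mathcal V_N\big)\le\frac{P'\|\tilde Z\|^2}{4(d+1)N^2}.$$

*The right side has expectation $1/(4N^2)$.*

*Proof.* See Appendix C.1.

For an orthonormal basis $(v_k)$ of $\mathcal V_N$, estimate $m$ from the second half by

$$\widehat m=\sum_kP''\big[\Delta\,v_k(Y)^\top\tilde Z\big]\,v_k.\tag{2}$$

**Proposition 2** (An explicit estimator). *Let $\alpha=\min(r,s,1)$ and $N=\lceil(n/d)^{1/(2\alpha+1)}\rceil$. Uniformly over $\mathcal P_1$, the estimator (1)–(2) satisfies*

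$$\mathbb E\operatorname{Reg}(\widehat\eta)\lesssim(d/n)^{2\alpha/(2\alpha+1)}.$$

*Proof.* See Appendix C.2.

This estimator uses one eigendecomposition, followed by a convex program in $d+1$ variables at each prediction time. It needs no model for censoring. For $r,s\ge1$ its rate is $(d/n)^{2/3}$.

## 4 STATISTICAL GEOMETRY UNDER MISSPECIFICATION

We first determine what any estimator can achieve. We then compare this with the best member of the $K\times M$ family, and examine whether a different basis or a stronger independence assumption closes the gap.

### 4.1 Minimax regret

**Theorem 3** (The price of misspecification). *For $r,s>0$, $d\le n$ and $\varepsilon\in[0,1]$, put*

$$\psi_n=n^{-2r/(2r+1)}+(d/n)^{2s/(2s+1)}+(\varepsilon d/n)^{2/3}.$$

*(a) An estimator with values in $\mathcal F_\infty$, using only the data, $\Theta$ and the class parameters, has $\mathbb E\operatorname{Reg}\lesssim\psi_n$ on $\mathcal P_\varepsilon$.*

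*(b) There is a distribution of $Z$ such that every estimator has $\mathbb E\operatorname{Reg}\gtrsim\psi_n$ under some law in $\mathcal P_\varepsilon$ with that distribution. The estimator may know the distribution of $Z$ and may output any function of $(t,z)$.*

*Proof.* See Appendices C.3 and C.4.

For $s\le1$, the last term is at most the second, so misspecification leaves the minimax rate unchanged. For $s>1$, it overtakes the second once $\varepsilon>(d/n)^{(s-1)/(2s+1)}$.

### 4.2 A lower bound over the whole triangle

Let $\mathcal I_n=\{(K,M):1\le M\le K,\ K+Md\le n\}$.

**Theorem 4** (Simultaneous lower bound). *Let $n$ be sufficiently large, $d\le n/\log^4n$ and $\sqrt{d/n}\le\varepsilon\le1$. There is a law in $\mathcal P_\varepsilon$ with $a_0=b_0=0$ and time-constant individual hazards such that, with probability $1-O(1/n)$,*

$$\min_{(K,M)\in\mathcal I_n}\operatorname{Reg}(\widehat\eta_{K,M})\gtrsim\Big(1+\frac{\log n}{d}\Big)^{-3}\varepsilon\sqrt{\frac dn}.$$

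*Proof.* See Appendix C.5.

The example is a study with $d$ sites, two arms and one omitted binary risk factor. Each site loses some subjects at its own closing dates, in proportions that depend on the arm and the factor. Since $g_0$ can be any constant below one, an arbitrarily small fixed amount of dropout suffices.

**Corollary 5** (The diagonal matches joint selection). *Fix $\varepsilon\in(0,1]$ and $r,s\ge1/2$. Let $n$ be sufficiently large, $\log n\le d\le n/\log^4n$ and $K_n=\lceil\sqrt{n/d}\rceil$. With constants that may also depend on $\varepsilon$,*

$$\sup_{\mathcal P_\varepsilon}\mathbb E\min_{(K,M)\in\mathcal I_n}\operatorname{Reg}(\widehat\eta_{K,M})\asymp\sup_{\mathcal P_\varepsilon}\mathbb E\operatorname{Reg}(\widehat\eta_{K_n,K_n})\asymp\sqrt{d/n}.$$

*Proof.* See Appendix C.6.

Thus the unbounded advantage over forced coupling in Proposition 6 of Anonymous (2026) does not extend to worst-case regret in this setting. For $r,s>1/2$, both procedures miss the minimax rate by a power of $n/d$. At $r=s=1$ and in the same range of $d$, the rate $(d/n)^{2/3}$ is attainable for every $\varepsilon\le1$, while the $K\times M$ family loses it once $\varepsilon\gg(d/n)^{1/6}$.

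### 4.3 Other temporal bases

**Proposition 6** (Shared bases). *For $d\ge3$ and $\varepsilon\in(0,1]$, there is a law in $\mathcal P_\varepsilon$ with time-constant individual hazards and the following property. If $\eta=a(t)+b(t)^\top z\in\mathcal F_\infty$ and the coordinates of $b$ lie in a common space of dimension $1\le M\le d/3$, then*

$$\operatorname{Reg}(\eta)\gtrsim\varepsilon^2/M.$$

*Proof.* See Appendix C.7.

The space may be chosen with full knowledge of the law. The bound therefore covers learned cutpoints, splines and reduced-rank effects. For fixed $\varepsilon$, such a head needs $M\gtrsim\min\{d,(n/d)^{2/3}\}$ modes to reach regret $(d/n)^{2/3}$. The risk-set basis reaches it with $N\asymp(n/d)^{1/3}$.

### 4.4 Censoring independent given the representation

The examples above omit a covariate, so they violate both linearity and $T\perp C\mid Z$. The first violation suffices.

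**Proposition 7** (No omitted covariate). *Theorem 3(b) and Theorem 4 remain true when $\mathcal P_\varepsilon$ is restricted to laws with $X=Z$.*

*Proof.* See Appendix C.8.

## 5 CONCLUSION

Under misspecification, temporal variation in the best linear predictor has two sources: the hazard and the composition of the risk set. Smoothness assumptions on the hazard control only the first. Under our conditions, the second adds $(\varepsilon d/n)^{2/3}$ to the minimax regret, and it can cost the $K\times M$ family $\varepsilon\sqrt{d/n}$ however the pair is chosen. A basis built from the observed exits from the risk set closes this gap.

## A DISCUSSION, SCOPE, AND LIMITATIONS

The results are worst-case statements, and the hard laws depend on $n$. They do not contradict the correctly specified theorems or the experiments of Anonymous (2026). The example in Theorem 4 uses atoms in the censoring distribution, whereas the examples in Theorem 3(b) have bounded censoring hazards.

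The new term is at most of order $\varepsilon^2+d/n$. It therefore concerns comparisons between heads, and does not change the worst-case order of their total error relative to $\lambda_0$. In the omitted-covariate examples, regret equals the entire excess loss over the best predictor based on $Z$.

Theorem 4 concerns unpenalised bounded-sieve fits on equal-width grids. For other bases, Proposition 6 bounds approximation error only. The estimator in Theorem 3(a) searches an exponentially large net and uses $r,s,\varepsilon$. The explicit estimator of Proposition 2 is minimax when $r,s\ge1$ and $\varepsilon>0$ is fixed.

## B THEORETICAL SETUP AND AUXILIARY RESULTS

### B.1 Notation and standard tools

Unmarked norms are Euclidean or $L_2[0,1]$ norms. We write $P$ for expectation and $\|h\|_P^2=\mathbb E\int_0^1h(t,X)^2dt$. The assumptions give $\lambda_0\le e^{H+1}$ and, for $t<1$,

$$\Pr(Y>t\mid X)\ge w_0:=g_0\exp(-e^{H+1}).$$

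The coordinates of $\tilde Z$ are orthonormal. Hence $\Theta$ is a compact convex subset of the ball of radius $H$, and Bessel's inequality gives

$$\|\mathbb E[g\tilde Z]\|^2\le\mathbb Eg^2.\tag{3}$$

Splitting a cosine series at frequency $N$ and applying Poincaré's inequality to the low frequencies gives $\|g-\Pi_Ng\|\lesssim N^{-\min(s,1)}\|g\|_s$. Comparing $\lambda_0$ with $\exp(\Pi_N\log\lambda_0)$ then gives

$$\|\lambda_0-\Pi_N\lambda_0\|_P^2\lesssim N^{-2\alpha},\qquad\alpha=\min(r,s,1).\tag{4}$$

Given $X$, an observed event has sub-density $\Pr(Y>t\mid X)\lambda_0(t\mid X)$. For $v\in\mathbb H$, the variable $\xi(v)=\Delta v(Y)^\top\tilde Z$ therefore satisfies

$$\mathbb E\xi(v)=\langle m,v\rangle,\qquad\mathbb E\xi(v)^2\le e^{H+1}\|v\|^2.\tag{5}$$

We use three known results.

**(T1) Symmetrisation and contraction** (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). If $(\varphi_i,\tilde Z_i)$ are i.i.d., and each $\varphi_i$ is $\Lambda$-Lipschitz with $\varphi_i(0)=0$, then

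$$\mathbb E\sup_{\|\theta\|\le x}\big|(P_n-P)\varphi(\theta^\top\tilde Z)\big|^2\le16\Lambda^2x^2\,\mathbb E\|\tilde Z\|^2/n.$$

**(T2) Uniform majorities** (Depersin, 2020, Lemma 2). Consider $B$ i.i.d. blocks and a class of events, each of probability at most $1/16$. If $B$ exceeds a universal multiple of the VC dimension, then with probability at least $1-e^{-B/128}$ every event occurs in at most $B/4$ blocks.

**(T3) Talagrand's inequality** (Massart, 2000, Theorem 4). Let $v$ be the mean of $n$ i.i.d. centred Euclidean vectors of norm at most $b$ and covariance at most $\sigma^2I$. For a universal $\kappa$ and every $x>0$, with probability at least $1-2e^{-x}$,

$$\big|\|v\|-\mathbb E\|v\|\big|\le\tfrac12\mathbb E\|v\|+\kappa\big(\sigma\sqrt{x/n}+bx/n\big).$$

### B.2 From moment estimation to regret

**Lemma 8.** *Let $(w_i,Z_i)$ be i.i.d., with $w\in[0,1]$ and $\mathbb E[w\mid Z]\ge w_0$. Let $L(\theta)=P[we^{\theta^\top\tilde Z}]-\mu^\top\theta$. There is a variable $\Xi\ge0$ with $\mathbb E\Xi\lesssim(d/n)\log(en/d)$ such that, for every $\widehat\mu$, any minimiser $\widehat\theta$ of $P_n[we^{\theta^\top\tilde Z}]-\widehat\mu^\top\theta$ over $\Theta$ satisfies*

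$$L(\widehat\theta)-\min_\Theta L\lesssim\|\widehat\mu-\mu\|^2+\Xi.$$

*Proof.* On $\Theta$, the Hessian of $L$ is at least $\nu I$ with $\nu=w_0e^{-H}$. Its constrained minimiser $\theta^*$ therefore satisfies

$$D(\theta):=L(\theta)-L(\theta^*)\ge\tfrac\nu2\|\theta-\theta^*\|^2\qquad(\theta\in\Theta).\tag{6}$$

Put

$$\mathbb G(\theta)=(P-P_n)\big[w(e^{\theta^\top\tilde Z}-e^{\theta^{*\top}\tilde Z})\big],\qquad\Xi=\sup_\Theta\big\{\mathbb G(\theta)-\tfrac\nu8\|\theta-\theta^*\|^2\big\}.$$

Empirical optimality and (6) give

$$D(\widehat\theta)\le\mathbb G(\widehat\theta)+\|\widehat\mu-\mu\|\|\widehat\theta-\theta^*\|\le\Xi+\tfrac2\nu\|\widehat\mu-\mu\|^2+\tfrac12D(\widehat\theta).$$

To bound $\Xi$, let $x_k=2^k\sqrt{d/n}$, and let $G_k$ be the supremum of $|\mathbb G|$ over the points of $\Theta$ within $x_k$ of $\theta^*$. By (T1), $\mathbb EG_k^2\lesssim x_k^2d/n$. Moreover,

$$\Xi\le G_0+\sum_{k\ge1}(G_k-\nu x_k^2/32)_+,$$

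where only $O(\log(en/d))$ terms are needed to cover $\Theta$. Since $(G-y)_+\le G^2/y$, each term has expectation $O(d/n)$. □

Applying the lemma at each $t$ and integrating shows that (1) satisfies

$$\operatorname{Reg}(\widehat\eta)\lesssim\|\widehat m-m\|^2+\overline\Xi,\qquad\mathbb E\overline\Xi\lesssim(d/n)\log(en/d).\tag{7}$$

No independence between $\widehat m$ and $P_n$ is needed. The remainder is $O((d/n)^\beta)$ for every fixed $\beta<1$, so it is absorbed in all our rates.

### B.3 Hazards induced by censoring

Fix $c_0\in(0,1/4]$ with $c_0^2\le H/4$ and $(1-2c_0)e^{-6c_0}\ge g_0$. Put $\gamma=c_0\varepsilon$.

**Lemma 9.** *Let $\varepsilon>0$, and let $F(\cdot,z)$ be a distribution function on $(0,1]$. Suppose that $f(0,z)=0$ and*

$$|f(t,z)-f(t',z)|\le c_0\gamma\,|F(t,z)-F(t',z)|.$$

*For any centred isotropic $Z$, there is a law in $\mathcal P_\varepsilon$ with $a_0=b_0=0$ and time-constant individual hazards under which, for $t<1$,*

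$$\Pr(Y>t\mid Z)=W(t,Z):=e^{-(1+\gamma)t-4c_0F(t,Z)},$$

*and observed events have conditional sub-density $We^f$.*

*Proof.* Let $U$ be a fair sign independent of $Z$. Take $X=(Z,U)$ and $\lambda_0=1+\gamma U$, so that $|u|=|\log(1+\gamma U)|\le\varepsilon$. Set $q=(e^f-1)/\gamma$ and define, on $[0,1]$,

$$\Pr(C>t\mid X)=(1+Uq(t,Z))\exp\{-\gamma(1-U)t-4c_0F(t,Z)\}.$$

The increments of $q$ are bounded by those of $2c_0F$. Thus $|q|\le1/2$, and the increments of $\log(1+Uq)$ are bounded by those of $4c_0F$. The display is therefore nonincreasing and right-continuous. It equals one at $t=0$ and is at least $g_0$ at $t=1$.

Multiplying by $e^{-(1+\gamma U)t}$ gives $\Pr(Y>t\mid X)=(1+Uq)W$, whose average over $U$ is $W$. The event sub-density is $W\,\mathbb E_U[(1+\gamma U)(1+Uq)]=W(1+\gamma q)=We^f$. □

All lower bounds start from the coordinate design of Anonymous (2026, Appendix D.7):

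$$Z=\sqrt d\,\sigma e_S,$$

where the site $S$ is uniform on $\{1,\dots,d\}$ and $\sigma$ is an independent fair sign. If $f=\sigma\beta_S(t)$ satisfies the lemma, then $|f|\le H/4$ and $f\in\mathcal F_\infty$. Consequently,

$$\operatorname{Reg}(\eta)=\mathbb E\int_0^1We^f\{e^{\eta-f}-1-(\eta-f)\}dt\gtrsim\|\eta-f\|_P^2,\tag{8}$$

where the inequality holds for $|\eta|\le\max(H,1)$. For $\eta=a(t)+\sigma g_S(t)$,

$$\|\eta-f\|_P^2=\|a\|^2+\frac1d\sum_{l=1}^d\|g_l-\beta_l\|^2.\tag{9}$$

### B.4 Linear approximation of steps

**Lemma 10.** *Let $\mathcal T\subset L_2[0,1]$ have dimension at most $M$, and put $e(x)=\operatorname{dist}^2(\mathbf 1_{[x,1]},\mathcal T)$.*

*(a) If $x_0<\dots<x_{2M}$ have consecutive gaps at least $g$, then $\sum_ke(x_k)\ge gM/4$.*

*(b) The set $\{x:e(x)<1/(96M)\}$ has measure at most $1/2$.*

*Proof.* The normalised indicators of $[x_{k-1},x_k)$ are $2M$ orthonormal functions, so their squared distances to $\mathcal T$ sum to at least $M$. Hence

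$$gM\le\sum_{k=1}^{2M}\operatorname{dist}^2(\mathbf 1_{[x_{k-1},x_k)},\mathcal T)\le4\sum_{k=0}^{2M}e(x_k).$$

For (b), take $g=1/(8M)$. By (a), a $g$-separated subset of the stated set has at most $2M$ points. A maximal one gives a cover by at most $2M$ intervals of length $2g$. □

## C PROOFS

### C.1 Proof of Proposition 1

The argument removes a finite-rank part and bounds the remaining eigenvalues by the trace, a device used for scalar kernels by Reade (1983).

The function $\Psi_i^\perp$ is supported on the cell containing $Y_i$, and $\|\Psi_i^\perp\|^2\le\|\tilde Z_i\|^2/(4N)$. Therefore

$$w_i\Psi_i=w_i\Pi_N\Psi_i+w_i(Y_i)\Psi_i^\perp,$$

and the first summand lies in $\mathcal V_N$. For a unit vector $v\perp\mathcal V_N$, Cauchy–Schwarz gives

$$\langle v,P'[w\Psi]\rangle^2\le P'\langle v,\Psi^\perp\rangle^2=\langle v,\widehat\Sigma v\rangle\le\frac{\operatorname{tr}\widehat\Sigma}{N(d+1)}\le\frac{P'\|\tilde Z\|^2}{4(d+1)N^2}.$$

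Take the supremum over $v$. □

### C.2 Proof of Proposition 2

Let $\bar\lambda=\Pi_N\lambda_0$. Then

$$\operatorname{dist}(m,\mathcal V_N)\le\|P[(\lambda_0-\bar\lambda)\Psi]\|+\|(P-P')[\bar\lambda\Psi]\|+\operatorname{dist}(P'[\bar\lambda\Psi],\mathcal V_N).$$

The first term has square $O(N^{-2\alpha})$ by (3) and (4). The second has expected square $O(d/n)$, because $\mathbb E\|\bar\lambda\Psi\|^2\lesssim d$. The third has expected square $O(N^{-2})$ by Proposition 1.

Conditional on the first half, (5) shows that (2) is unbiased for the projection of $m$ onto $\mathcal V_N$, with total variance $O(Nd/n)$. Thus $\mathbb E\|\widehat m-m\|^2\lesssim N^{-2\alpha}+Nd/n$. Now apply (7). □

### C.3 Proof of Theorem 3(a)

**Setup and roadmap.** We cover the linear part of the log-hazard by a net and use the risk-set basis for the residual. This places $m$ near a finite union of subspaces, over which we estimate it. Put

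$$N=\big\lceil\max\{(n/d)^{1/(2s+1)},(\varepsilon^2n/d)^{1/3}\}\big\rceil,$$

so that $N^{-2s}+\varepsilon^2N^{-2}+Nd/n\lesssim\psi_n$.

**Step 1: Cover the linear part.** In the ball $\|b\|_s\le R$, the frequencies $2^j\le1+k<2^{j+1}$ form a block of dimension $2^jd$ and radius at most $R2^{-js}$. Cover each block $j\le j_*$ to precision $R2^{-j_*s+j-j_*}$, and discard the others. The total error is $O(2^{-j_*s})$. By volume comparison, the logarithm of the number of centres is at most of order

$$\sum_{j\le j_*}2^jd\,(j_*-j+1)\lesssim2^{j_*}d.$$

Take $2^{j_*}\asymp(n/d)^{1/(2s+1)}$, and treat $a$ likewise with $(s,d)$ replaced by $(r,1)$. Moving the centres into the set of pairs satisfying Condition 3 at most doubles the radius. We obtain a net $\mathcal N$ of such pairs, with squared radius $O(\rho_n)$ and $\log|\mathcal N|\lesssim n\rho_n$.

**Step 2: Approximate the event moment.** For $(a,b)\in\mathcal N$, define

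$$\mathcal V_{a,b}=\operatorname{span}\{P'[e^{a+b^\top Z}\Psi]\}+e^a\mathcal V_N.$$

Since $\mathbb EZ=0$, every pair satisfying Condition 3 has $|a|\le H$ and $|b^\top Z|\le2H$. Write

$$\lambda_0=e^{a_0+b_0^\top Z}+e^{a_0}w,\qquad w=e^{b_0^\top Z}(e^u-1).$$

The cellwise constant function $\bar w=e^{(\Pi_Nb_0)^\top Z}(e^{\Pi_Nu}-1)$ satisfies

$$|\bar w|\lesssim\varepsilon,\qquad\|w-\bar w\|_P^2\lesssim\varepsilon^2(N^{-2s}+N^{-2}).$$

Choose $(a,b)\in\mathcal N$ nearest to $(a_0,b_0)$, and put $\lambda^\circ=e^{a+b^\top Z}+e^a\bar w$. This function is bounded, and $\|\lambda_0-\lambda^\circ\|_P^2\lesssim\psi_n$. Moreover,

$$\operatorname{dist}(m,\mathcal V_{a,b})\le\|P[(\lambda_0-\lambda^\circ)\Psi]\|+\|(P-P')[\lambda^\circ\Psi]\|+e^H\operatorname{dist}(P'[\bar w\Psi],\mathcal V_N).$$

Bounding these terms as in Appendix C.2 gives

$$\mathbb E\operatorname{dist}^2(m,\mathcal V_{a,b})\lesssim\psi_n+d/n+\varepsilon^2N^{-2}\lesssim\psi_n.\tag{10}$$

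**Step 3: Estimate over the union.** We use the median-of-means method of Lugosi & Mendelson (2019), in the form given by Depersin (2020). Condition on the first half. Let $\mathcal W$ be the union of the spaces $\mathcal V_{a,b}$, and let $\mathcal U$ contain the unit vectors in all sums of two of them.

Take $B$ to be a sufficiently large constant multiple of $Nd+\log|\mathcal N|+\log n$, rounded up. Then $B\lesssim n\psi_n$. If $B>n/2$, then $\psi_n\gtrsim1$ and the zero predictor suffices.

Otherwise, form $B$ equal blocks from the second half, discarding any remainder. Let $\operatorname{med}(v)$ be the median of the block averages of $\xi(v)$. By (5) and Chebyshev's inequality, there is $\delta\asymp\sqrt{B/n}$ such that, for each $v\in\mathcal U$, a block average differs from $\langle m,v\rangle$ by more than $\delta$ with probability at most $1/16$.

Within one sum of two spaces, these events are complements of slabs in dimension $O(Nd)$. They therefore have VC dimension $O(Nd)$. By (T2) and a union bound, with probability at least $1-|\mathcal N|^2e^{-B/128}\ge1-1/n$,

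$$\sup_{v\in\mathcal U}|\operatorname{med}(v)-\langle m,v\rangle|\le\delta.$$

Let $\widehat m$ minimise $D(g)=\sup_{v\in\mathcal U}|\operatorname{med}(v)-\langle g,v\rangle|$ over $\mathcal W$. For every $g\in\mathcal W$, the vector $\widehat m-g$ is a multiple of an element of $\mathcal U$. On the preceding event,

$$\|\widehat m-g\|\le D(\widehat m)+D(g)\le2D(g)\le2\|g-m\|+2\delta.$$

Hence $\|\widehat m-m\|\le3\operatorname{dist}(m,\mathcal W)+2\delta$.

**Step 4: Convert to regret.** Insert $\widehat m$ into (1), and apply (7) and (10). Regret is bounded on $\mathcal F_\infty$, so the exceptional event contributes $O(1/n)$. □

### C.4 Proof of Theorem 3(b)

**Setup.** Use the coordinate design. Fix a smooth nonzero $\varphi$, compactly supported in $(0,1)$, with $|\varphi|,|\varphi'|\le1$. For $\omega\in\{0,1\}^{d\times B}$ and $h\le c_0^2$, put

$$\beta_l(t)=h\sum_{j=1}^B\omega_{lj}\varphi(Bt-j+1),\qquad f_\omega=\sigma\beta_S(t).$$

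We will realise the following observed law, with a constant $\Lambda\in[1+4c_0,1+5c_0]$:

$$\Pr(Y>t\mid Z)=e^{-\Lambda t},\qquad\Pr(\Delta=1\mid Y=t,Z)=e^{f_\omega(t,Z)}/\Lambda\qquad(t<1).\tag{11}$$

**Step 1: Apply Assouad's argument.** In (11), the law of $(Y,Z)$ does not depend on $\omega$, and the Bernoulli probabilities are bounded away from zero and one. Changing one bit therefore gives an $n$-sample Kullback–Leibler divergence $O(nh^2/(dB))$. If $nh^2/(dB)$ is below a small constant, Pinsker's inequality shows that any test of that bit has average error at least $1/4$.

Clipping a predictor to $[-1,1]$ does not increase its risk, so (8) applies. The bits occupy disjoint regions of $(t,z)$. Estimate each bit by the alternative nearer to the predictor on its region. A wrong bit then contributes at least $h^2\|\varphi\|^2/(4dB)$ to $\|\widehat\eta-f_\omega\|_P^2$. Summing over the $dB$ bits, the expected regret averaged over $\omega$ is at least of order $h^2$.

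**Step 2: Obtain the misspecification term.** Suppose $\varepsilon^2\ge d/n$. Take $B=\lceil(\varepsilon^2n/d)^{1/3}\rceil$ and $h=c\varepsilon/B$, with $c$ a small constant. Then $|\partial_tf_\omega|\le c_0\gamma$, so Lemma 9 with $F(t,z)=t$ realises (11). Also $nh^2/(dB)\le c^2$. Step 1 gives the lower bound $h^2\asymp(\varepsilon d/n)^{2/3}$.

If $\varepsilon^2<d/n$, this term is at most $d/n\le\rho_n$ and needs no separate bound.

**Step 3: Obtain the two classical terms.** These follow the construction in Anonymous (2026, Appendix D.7). Take $X=Z$, $u=0$, true log-hazard $f_\omega$, and censoring hazard $1+4c_0-e^{f_\omega}\in[0,6c_0]$. This also realises (11).

Here $b_0=\beta/\sqrt d$ and $\|b_0\|_s\lesssim hB^s$. For integer $s$ this follows from Parseval's identity applied to derivatives, and for other $s$ from Hölder's inequality. Taking $B=\lceil(n/d)^{1/(2s+1)}\rceil$ and $h=cB^{-s}$ gives $(d/n)^{2s/(2s+1)}$.

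For the baseline, use $f_\omega=\beta_1(t)$. The same calculation with $(s,d)$ replaced by $(r,1)$ gives $n^{-2r/(2r+1)}$. The largest of the three bounds is of order $\psi_n$. □

### C.5 Proof of Theorem 4

**Setup and roadmap.** Put $J=\lceil24\log n/d\rceil$ and $M_0=AJ\varepsilon\sqrt{n/d}$, where $A\ge1$ is a large constant chosen last. We choose jump times that every candidate approximates poorly, which settles $M\le M_0$. For $M>M_0$, we show that the empirical minimiser must fit the noise. The latter argument is in the spirit of Chatterjee (2014).

**Step 1: Choose one population for all candidates.** Divide $[0,1]$ into $J$ equal strata. For each site $l$ and stratum $j$, draw $t_{lj}$ independently and uniformly from that stratum. Set

$$F_l(t)=\frac1J\sum_{j=1}^J\mathbf 1\{t\ge t_{lj}\},\qquad\beta_l=c_0\gamma F_l,\qquad f=\sigma\beta_S.$$

Let $\mathcal T_{K,M}$ be the temporal effect space of a candidate. It has dimension $M$ and contains the constants. On stratum $j$, the function $\beta_l$ is a constant plus one step of height $c_0\gamma/J$. By Lemma 10(b), rescaled to that stratum, its squared distance there from $\mathcal T_{K,M}$ is at least

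$$\frac{(c_0\gamma/J)^2}{96JM}$$

with probability at least $1/2$.

By Hoeffding's inequality, this holds for at least $dJ/4$ pairs $(l,j)$, except with probability $e^{-dJ/8}\le n^{-3}$. Since $|\mathcal I_n|\le n^2$, some choice of times works for every candidate. Fix it, and take the law given by Lemma 9 with $F=F_S$. By (8) and (9),

$$\operatorname{Reg}(\eta)\gtrsim\frac{\varepsilon^2}{J^2M}\qquad\text{for all }\eta\in\mathcal F_{K,M}.$$

For $M\le M_0$, this is at least of order $A^{-1}J^{-3}\varepsilon\sqrt{d/n}$, as required.

**Step 2: Construct an interior approximant.** From now on let $M>M_0$, and put

$$p=K+Md,\qquad\delta_p=\min\{p/n,\log^{-2}n\}.$$

The assumptions on $\varepsilon$ and $d$ imply

$$p\ge24A\log n,\qquad\varepsilon^2/M\le\delta_p/A,\qquad\delta_p\ge\varepsilon\sqrt{d/n}.\tag{12}$$

Let $\beta_l^M$ be the Fejér mean of the cosine series of $\beta_l$, with multipliers $(1-k/M)_+$. It is no larger than $\beta_l$ in supremum norm. The $k$th coefficient of $\beta_l$ is $O(\varepsilon/k)$, so $\|\beta_l-\beta_l^M\|^2\lesssim\varepsilon^2/M$. Monotonicity gives $\|\beta_l-\Pi_K\beta_l\|^2\lesssim\varepsilon^2/K$.

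The cell averages of $\cos(\pi kt)$ are a fixed multiple of its midpoint values, so $\Pi_K\beta_l^M\in\mathcal T_{K,M}$. Thus $\eta^\circ=\sigma\Pi_K\beta_S^M$ belongs to $\mathcal F_{K,M}$, and

$$\|\eta^\circ\|_\infty\le H/4,\qquad\|\eta^\circ-f\|_P^2\lesssim\varepsilon^2/M\le\delta_p/A.\tag{13}$$

**Step 3: Bound the score from below.** Give the $p$-dimensional linear span of $\mathcal F_{K,M}$ the inner product of $\|\cdot\|_P$. An orthonormal basis consists of the cell indicators times $\sqrt K$, together with the normalised DCT step functions times the coordinates of $z$. At each point, their squares sum to at most $K+2Md$. Hence $\|h\|_\infty\le\sqrt{2p}\,\|h\|_P$ on this space.

Define a random element $\zeta$ of the space by

$$\langle\zeta,h\rangle_P=\Delta h(Y,Z)-\int_0^Ye^{f(t,Z)}h(t,Z)dt.$$

By Lemma 9, the event process has intensity $\mathbf 1\{Y\ge t\}e^f$ in the observed filtration. The display is therefore a martingale integral, with mean zero and variance $\mathbb E\int We^fh^2\asymp\|h\|_P^2$. Also $\|\zeta\|_P\lesssim\sqrt p$.

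Let $v=P_n\zeta$, so that $\mathbb E\|v\|_P^2\asymp p/n$. Integrating the upper tail in (T3) gives

$$(\mathbb E\|v\|_P^2)^{1/2}\le\tfrac32\mathbb E\|v\|_P+O(n^{-1/2}+\sqrt p/n).$$

Thus $\mathbb E\|v\|_P\gtrsim\sqrt{p/n}$. Apply the lower tail with $x=3\log n$ and use (12). For large $A$ and $n$, with probability at least $1-2n^{-3}$,

$$\|v\|_P\gtrsim\sqrt{p/n},\tag{14}$$

with a constant independent of $A$.

Each value of $v$ is a mean of centred variables whose variance and absolute value are $O(p)$. There are at most $2dK\le2n^2$ values. Bernstein's inequality gives, with probability $1-O(n^{-3})$,

$$\|v\|_\infty\lesssim1+p\log n/n.\tag{15}$$

Finally, except with probability $2de^{-n/(6d)}$, each of the $2d$ design points has empirical frequency at most $1/d$. On that event,

$$P_n\int_0^1h(t,Z)^2dt\le2\|h\|_P^2\qquad\text{for every }h.\tag{16}$$

By a union bound, (14)–(16) hold for all remaining candidates with probability $1-O(1/n)$.

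**Step 4: Force the minimiser away from the target.** The negative gradient of $\widehat{\mathcal R}$ at $\eta^\circ$ is $v+e$, where

$$\langle e,h\rangle_P=P_n\int_0^Y(e^f-e^{\eta^\circ})h\,dt.$$

By (13), (14) and (16), $\|e\|_P\le\|v\|_P/2$ once $A$ is large.

Take $\tau=c/(1+p\log n/n)$, with $c$ small and independent of $A$. By (13) and (15), $\eta^\circ+\tau v$ is feasible. Taylor's theorem and (16) give

$$\widehat{\mathcal R}(\eta^\circ+\tau v)-\widehat{\mathcal R}(\eta^\circ)\le-\tfrac\tau2\|v\|_P^2+e^H\tau^2\|v\|_P^2\le-\tfrac\tau4\|v\|_P^2.$$

Convexity gives

$$\widehat{\mathcal R}(\widehat\eta_{K,M})-\widehat{\mathcal R}(\eta^\circ)\ge-\tfrac32\|v\|_P\|\widehat\eta_{K,M}-\eta^\circ\|_P.$$

Since $\widehat\eta_{K,M}$ is a minimiser and $p\le n$,

$$\|\widehat\eta_{K,M}-\eta^\circ\|_P^2\ge\tau^2\|v\|_P^2/36\gtrsim\delta_p.$$

The constant is independent of $A$. For large $A$, the triangle inequality and (13) give $\|\widehat\eta_{K,M}-f\|_P^2\gtrsim\delta_p$. Equations (8) and (12) finish the proof. □

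### C.6 Proof of Corollary 5

Theorem 4 gives the lower bound, and $(K_n,K_n)\in\mathcal I_n$. It remains to bound the diagonal estimator.

**Step 1: Control approximation.** Let $\theta_t$ minimise $L_t$ over $\Theta$. For $t,t'$ in the same cell $I_j$, put

$$D_{t,t'}^2=\Pr(Y\in I_j)+\mathbb E\{\lambda_0(t\mid X)-\lambda_0(t'\mid X)\}^2.$$

By (3), $\|\nabla(L_t-L_{t'})\|\lesssim D_{t,t'}$ on $\Theta$. Optimality of $\theta_{t'}$ gives

$$L_t(\theta_{t'})-L_t(\theta_t)\le(L_t-L_{t'})(\theta_{t'})-(L_t-L_{t'})(\theta_t)\lesssim D_{t,t'}\|\theta_{t'}-\theta_t\|.$$

Together with (6), this bounds the left side by $O(D_{t,t'}^2)$. Average over $t'\in I_j$, integrate over $t\in I_j$, and sum over the cells. By (4) and $\alpha\ge1/2$,

$$\inf_{\mathcal F_{K,K}}\operatorname{Reg}\lesssim K^{-1}+\|\lambda_0-\Pi_K\lambda_0\|_P^2\lesssim K^{-1}.$$

**Step 2: Control estimation.** The diagonal fit separates over cells. On $I_j$ it has the form of Lemma 8, with

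$$w=K\int_{I_j}\mathbf 1\{Y>t\}dt,\qquad\widehat\mu=KP_n[\Delta\mathbf 1\{Y\in I_j\}\tilde Z],\qquad\mu=\mathbb E\widehat\mu.$$

By (5), $\mathbb E\|\widehat\mu-\mu\|^2\lesssim Kd/n$. Averaging over the cells gives

$$\mathbb E\operatorname{Reg}(\widehat\eta_{K,K})\lesssim K^{-1}+Kd/n+(d/n)\log(en/d).$$

Take $K=K_n$. □

### C.7 Proof of Proposition 6

Apply Lemma 9 to the coordinate design, with $F_l(t)=\mathbf 1\{t\ge l/(d+1)\}$ and $f=c_0\gamma\sigma F_S$. Let $\mathcal T$ be the common space, and put $k=\lfloor d/(2M+1)\rfloor\ge d/(6M)$.

Split the first $k(2M+1)$ sites by residue modulo $k$. Each class contains $2M+1$ jump times with gaps $k/(d+1)$. Lemma 10(a) gives

$$\frac1d\sum_{l=1}^d\operatorname{dist}^2(F_l,\mathcal T)\ge\frac{k^2M}{4d(d+1)}\gtrsim\frac1M.$$

Now use (8) and (9). □

### C.8 Proof of Proposition 7

**Setup.** We encode the omitted sign in a small perturbation of the representation. Let $V$ be uniform on $[-1,1]$ and independent of the coordinate design $Z$. For $0<\delta<1$, put

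$$Z^\delta=Z\sqrt{1+\delta V},\qquad U=\chi(V),$$

where $\chi$ takes the values $\pm1$. The vector $Z^\delta$ is centred and isotropic, and it determines $(Z,V)$. Generate $(T,C)$ from $(Z,U)$ as in Lemma 9. This gives a law in $\mathcal P_\varepsilon$ whose covariate and representation both equal $Z^\delta$.

The predictor $f^\delta=f\sqrt{1+\delta V}$ is linear in $Z^\delta$ and bounded by $H$. Hence $\operatorname{Reg}(\eta)\ge\mathcal R(\eta)-\mathcal R(f^\delta)$.

**Step 1: Transfer Theorem 4.** Take $\chi=\operatorname{sign}$. Then $(Y,\Delta,Z)$ has the same law as before, and we can use one sample for every $\delta$. The new constraint set satisfies $(1+\delta)^{-1/2}\Theta\subset\Theta_\delta\subset\Theta$.

Fix $n$ and let $\delta\to0$. For each of the finitely many candidates, the empirical and population risks converge uniformly over its compact coefficient set. Every limit point of empirical minimisers is therefore an empirical minimiser at $\delta=0$. Also $\mathcal R(f^\delta)\to\mathcal R(f)$.

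On the event of Theorem 4, the lower limit of the smallest regret thus obeys that theorem's bound. By Fatou's lemma, for sufficiently small $\delta$, half that bound holds with probability $1-O(1/n)$.

**Step 2: Transfer Theorem 3(b).** The two classical terms already use $X=Z$, so only the misspecification term needs proof. Divide $[-1,1]$ into $Q$ equal intervals, and let $\chi$ take independent fair signs on them. We may clip the predictor to $[-1,1]$, which contains every true log-hazard. Its loss is then bounded.

Consider the $n$ training observations together with one test observation. With probability at least $1-(n+1)^2/Q$, their values of $V$ lie in distinct intervals. On that event, after averaging over $\chi$, their signs $U$ are independent fair signs, independent of all the pairs $(Z,V)$. Their joint law is therefore within $(n+1)^2/Q$ in total variation of the omitted-covariate experiment, with $V$ supplied as independent noise.

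The testing argument of Appendix C.4 is unchanged by this noise. In that experiment, $\mathcal R(f_\omega^\delta)-\mathcal R(f_\omega)=O(\delta^2)$. For $\varepsilon^2\ge d/n$, the expected regret averaged over $(\omega,\chi)$ is consequently at least

$$c(\varepsilon d/n)^{2/3}-O(\delta^2)-O(n^2/Q).$$

Choose $\delta$ small and then $Q$ large. Some fixed pair $(\omega,\chi)$ attains the required bound. □
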